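# Embedding Every Genus-Zero Surface via Critical Manifold Deflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for manifold learning can fold or collapse a surface that is long, curved or has holes. We give a variant of Ting and Jordan's Manifold Deflation that avoids this in genus zero. It deforms the Laplacian twice, keeps the coordinates already found as exact eigenfunctions, and stops each deformation when another eigenvalue reaches theirs. For every compact connected surface of genus zero, with any smooth metric, any smooth positive density and any number of holes, we prove that the resulting eigenspace has dimension exactly three. Its normalized eigenmap is a homeomorphism onto a sphere with one convex hole for each boundary curve. The map is unique up to an orthogonal transformation and depends continuously on the metric, with no eigengap assumption. It is estimated consistently from samples with shrinking uniform normal noise, using neighborhoods that are much smaller than the noise and contain many more than $\log n$ points. We do not bound its metric distortion.

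## 1 Introduction

A manifold learning method should at least keep distinct points distinct. Spectral methods are known to do this in the intrinsic dimension only under strong assumptions, such as flatness. Ting and Jordan [28] asked for general conditions under which such methods give suitable embeddings. They proposed Manifold Deflation, which penalizes variation along the gradients of earlier coordinates. It performed well on an elongated sheet, a sheet with a hole, a noisy sheet and a sphere. Their theory concerns the estimated derivatives, and leaves open whether the output is an embedding.

Each of these examples is built on a surface of genus zero. We prove an embedding theorem for this whole class, which consists of exactly the compact connected surfaces that can be embedded in a sphere. In particular, whenever such a surface has a global planar chart, the method followed by a stereographic projection produces one.

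The starting point is an exact property of deflation. If the penalized vector field has unit length, the first coordinate remains an eigenfunction for every value of the penalty. As the penalty grows, its eigenvalue therefore meets the next one exactly, instead of being repelled by it. We stop there, and apply a second deformation that preserves both coordinates until a third joins them. The three coordinates then share the second eigenvalue of one operator. Every nonzero linear combination of them has just two nodal domains, and this forces injectivity.

We call the procedure *critical deflation*. Its first two coordinates are those of [28], with a unit vector field and a particular penalty. The third step and the final normalization are changes to their algorithm, and Section 2.1 shows that some change is necessary. The procedure uses only local covariances. It needs no mesh, orientation, tangent planes or boundary detection.

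### 1.1 Related work

Laplacian Eigenmaps [7] can spend many coordinates on one direction [18]. Remedies include selecting eigenvectors [10] and requiring new coordinates to be unpredictable from old ones [8]. General embedding theorems for Laplace eigenfunctions are local [22], or use a number of eigenfunctions that depends on the geometry [6, 27]. Recovery in the intrinsic dimension is known for manifolds isometric to Euclidean domains [13], often with convexity [4]. Genericity results for eigenfunctions [1] do not help here, because folds of maps between surfaces survive perturbation. We know of no earlier spectral method with a guarantee for all genus-zero surfaces.

The existence of charts is classical. Uniformization provides them, as do harmonic maps with prescribed convex boundary values [3, 29]. Those constructions start from a known surface or planar graph.

The closest mathematical precedent is the theorem of Lovász and Schrijver [24]. The kernel of a Colin de Verdière matrix [12] of corank three embeds a 3-connected planar graph in the sphere. Gotsman, Gu and Sheffer [20] connected this to mesh parameterization, where finding a suitable matrix leads to a nonlinear system. Lovász and Schrijver [25] used the idea of deforming a matrix to raise its corank for outerplanar graphs.

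Our Theorem 2 is a continuous version of [24]. For smooth operators on the closed sphere it follows from Cheng's nodal argument [11], and Fraser and Schoen [14] use a similar argument for Steklov eigenfunctions. We need discontinuous coefficients and injectivity up to the boundary, and use techniques from [2, 3]. Our main contribution is a deformation that always reaches the hypothesis of Theorem 2, and reaches a unique operator.

The consistency proof follows the variational and interpolation methods of [9, 15]. Kohli et al. [23] study eigenvector gradients under a similar noise model.

## 2 Preliminaries

Throughout, $\mathcal M$ is a compact smooth surface diffeomorphic to a sphere with $b\ge0$ open discs removed, the discs having disjoint closures. It carries a smooth metric $g$ and a probability measure $d\mu=\rho\,d\mathrm{vol}$, with $\rho$ smooth and positive. Norms and orthogonality of functions refer to $L^2(\mu)$.

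An *elliptic form* is a symmetric form on $H^1(\mathcal M)$,
$$Q(f,h)=\int \langle A\nabla f,\nabla h\rangle+\langle X,\nabla(fh)\rangle+cfh\,d\mu ,$$
with bounded measurable coefficients and $A$ symmetric and uniformly positive. We write $Q(f)=Q(f,f)$ and denote its eigenvalues by $e_1\le e_2\le\cdots$. Its *index* is the number of negative eigenvalues. The energy $\mathcal E(f)=\int|\nabla f|^2d\mu$ corresponds to the weighted Laplacian with Neumann boundary conditions.

For a sample $y_1,\dots,y_n\in\mathbb R^d$, we replace $\mu$ by the uniform measure on the sample, and the gradient at $y_i$ by
$$\hat\nabla f(i)=\frac1\epsilon\sqrt{\frac{d+2}{|N_i|}}\;(f_j-\bar f_i)_{j\in N_i},\qquad N_i=\{j:|y_j-y_i|<\epsilon\}. \tag{1}$$
Here $\bar f_i$ is the mean of $f$ over $N_i$. Inner products of these vectors are rescaled local covariances.

### 2.1 Problems

Consider a test tube: a disc with metric $ds^2+a(s)^2d\theta^2$ for $0\le s\le L$, where $a\le1$ and $a=1$ for $s\ge2$. Take the uniform density. Eigenfunctions that depend on $\theta$ have eigenvalue at least 1. For any $N$, the first $N$ eigenfunctions therefore depend only on $s$ once $L$ is large.

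Avoiding these repeated directions is not enough. The first nonconstant eigenfunction $\phi_1$ is rotationally symmetric and has a local extremum at the tip. A continuous injection into the plane is open on the interior, so neither of its coordinates has an interior extremum. Hence *no* function $f$ makes $(\phi_1,f)$ injective. This rules out two-coordinate Manifold Deflation at every penalty, along with every other method that keeps $\phi_1$ as one of two Cartesian coordinates.

## 3 Embeddings using Eigenvalue Crossings

We use three homogeneous coordinates in place of two Cartesian ones. We first define the method and then state its guarantees. Proofs are in the appendix.

### 3.1 Critical deflation

Let $\nu=e_2(\mathcal E)$, with unit eigenfunction $\phi_1$. Set $Vf=\langle\nabla\phi_1,\nabla f\rangle/|\nabla\phi_1|$, with $V=0$ where $\nabla\phi_1=0$. On a sample, this is the Tangent Derivation Estimator of [28] with rescaled rows. For $\lambda\ge0$, define
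$$|\nabla f|_\lambda^2=\frac{|\nabla f|^2+\lambda(Vf)^2}{1+\lambda},\qquad Q_\lambda(f)=\int|\nabla f|_\lambda^2-\nu f^2\,d\mu . \tag{2}$$
Up to a scaling and a shift, this is the soft deflation objective of [28]. Since $\langle\nabla\phi_1,\cdot\rangle_\lambda=\langle\nabla\phi_1,\cdot\rangle$, we have $\phi_1\in\ker Q_\lambda$ for all $\lambda$.

Suppose $\phi_2$ also lies in $\ker Q_\lambda$. Put
$$r^2=\phi_1^2+\phi_2^2,\qquad \omega=\phi_1\nabla\phi_2-\phi_2\nabla\phi_1 .$$
Let $\Pi$ be the pointwise projection onto $\omega^\perp$ in the inner product $\langle\cdot,\cdot\rangle_\lambda$, and set
$$\beta=r^{-2}\,\Pi(\phi_1\nabla\phi_1+\phi_2\nabla\phi_2),\qquad R(f)=|\Pi\nabla f-f\beta|_\lambda^2 ,$$
with both equal to zero where $r=0$. The quantity $R(f)$ is a local regression residual. Where $r(x)>0$,
$$R(f)(x)=\min\big\{|\nabla(f-a_1\phi_1-a_2\phi_2)(x)|_\lambda^2:\ a_1\phi_1(x)+a_2\phi_2(x)=f(x)\big\}. \tag{3}$$
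For $\tau\ge0$, define
$$Q_{\lambda,\tau}(f)=Q_\lambda(f)-\int\frac{\tau\,R(f)}{1+\tau+|\beta|_\lambda^2/\nu}\,d\mu . \tag{4}$$
By (3), both $\phi_1$ and $\phi_2$ lie in $\ker Q_{\lambda,\tau}$ for all $\tau$. The weight on $R$ is at most $\tau/(1+\tau)$, and its product with $|\beta|_\lambda^2$ is at most $\tau\nu$. Thus (4) is an elliptic form, with bounds that depend only on $\lambda,\tau,\nu$.

The algorithm is as follows.

1. Compute $\nu$ and $\phi_1$.
2. Take the least $\lambda\ge0$ with $e_3(Q_\lambda)\le0$. Choose a unit $\phi_2\in\ker Q_\lambda$ orthogonal to $\phi_1$.
3. Take the least $\tau\ge0$ with $e_4(Q_{\lambda,\tau})\le0$. Choose a unit $\phi_3\in\ker Q_{\lambda,\tau}$ orthogonal to $\phi_1,\phi_2$.
4. Return $F=(\phi_1,\phi_2,\phi_3)$ and $\Phi=F/|F|$.

### 3.2 The embedding theorem

**Theorem 1 (Critical deflation embeds).** *For every $(\mathcal M,g,\mu)$ as in Section 2, the following hold.*

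1. *The algorithm stops at finite $\lambda$ and $\tau$. The final form satisfies $e_1<0=e_2=e_3=e_4<e_5$.*
2. *$F$ is continuous and never zero. The map $\Phi$ is a homeomorphism from $\mathcal M$, including its boundary, onto $S^2$ minus $b$ strictly convex open discs with disjoint closures.*
3. *$\Phi$ is a diffeomorphism on an open set of full measure.*
4. *The final form does not depend on the choices of eigenfunctions. Hence $F$ and $\Phi$ are unique up to $O(3)$.*

If $b\ge1$, stereographic projection from a point in a hole embeds $\mathcal M$ in the plane. Part 4 implies that isometries preserving $\mu$ become rotations or reflections of the output.

The proof has two parts. The first shows that both crossings occur. It uses stream functions to build test functions that are constant along the relevant vector fields. The second is the following criterion.

**Theorem 2 (Kernel embedding).** *An elliptic form of index one on $\mathcal M$ has a kernel of dimension at most three. If the dimension is three and $F$ is a basis, then part 2 of Theorem 1 holds. Moreover, $\Phi$ is a diffeomorphism on every open subset of the interior where the coefficients are smooth.*

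### 3.3 Stability and estimation from noisy samples

Individual eigenfunctions can change abruptly where eigenvalues cross, so stability results usually assume an eigengap. Theorem 1 supplies the gap that we need.

**Theorem 3 (Stability and consistency).**

1. *If smooth metrics $g_n$ and densities $\rho_n$ converge uniformly to $g$ and $\rho$, their outputs satisfy $\min_{O\in O(3)}\|F_n-OF\|\to0$.*
2. *Let $\mathcal M\subset\mathbb R^d$, $d\ge3$, be smoothly embedded with the induced metric. Observe independent points $y_i=x_i+\sigma_n\xi_i$, where $x_i\sim\mu$ and $\xi_i$ is uniform in the unit ball of the normal space at $x_i$. Run the algorithm using (1), where*
$$\sigma_n\to0,\qquad \epsilon_n/\sigma_n\to0,\qquad n\epsilon_n^d\sigma_n^{2-d}/\log n\to\infty .$$
*With probability tending to one it stops with a three-dimensional kernel, and*
$$\min_{O\in O(3)}\frac1n\sum_{i=1}^n|\hat\Phi(i)-O\Phi(x_i)|^2\xrightarrow{\ p\ }0 .$$

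Here $\hat\Phi(i)$ may be any unit vector if $\hat F(i)=0$. In part 2, all but a vanishing fraction of the neighborhoods look like uniform samples from $d$-dimensional balls. This is the regime in which Ting and Jordan observe that a neighborhood does not reveal the tangent plane.

### 3.4 Example: a cylinder

Take the flat cylinder $S^1\times[0,L]$ with circumference $2\pi$, uniform density and coordinates $(\theta,z)$.

If $L>\pi$, then $\phi_1\propto\cos(\pi z/L)$, and Laplacian Eigenmaps spends about $L/\pi$ coordinates on $z$ alone. The eigenvalues of $Q_\lambda$ are
$$(j^2-1)\pi^2/L^2+k^2/(1+\lambda),\qquad j\ge0,\ k\in\mathbb Z .$$
So $1+\lambda=L^2/\pi^2$ and $\tau=0$. If $L\le\pi$, then $\lambda=0$ and $1+\tau=\pi^2/L^2$.

In both cases $F$ is proportional to $(\cos\theta,\sin\theta,\cos(\pi z/L))$, up to $O(3)$. At every aspect ratio, the image is the band between latitudes $\pm45^\circ$.

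### 3.5 Other manifolds

Call a *rule* on a closed manifold an assignment to each smooth metric $g$ of a space $E(g)$ of continuous functions, of a fixed finite dimension, such that $E(\psi^*g)=\psi^*E(g)$ for all diffeomorphisms $\psi$. With the uniform density, critical deflation is a continuous rule on $S^2$. The next result shows that its guarantees cannot extend to all manifolds, for any method.

**Proposition 4.**

1. *A rule on the two-dimensional torus that is continuous in $L^2$ along smooth paths of metrics returns only constant functions for every flat metric.*
2. *For $m\ge4$, no rule of dimension $m+1$ on $S^m$ has the property that $F/|F|$ is always a homeomorphism onto $S^m$, where $F$ is an orthonormal basis of $E(g)$.*

### 3.6 Space and time complexity

On a sample, each form is a sum of terms supported on single neighborhoods. Its matrix has the two-hop sparsity pattern of the penalty in [28]. The eigenvalues are monotone in $\lambda$ and $\tau$, so Steps 2 and 3 are scalar bisections over sparse symmetric eigenproblems. Once the neighborhoods are known, the ambient dimension enters only through the constant in (1), which does not affect the output.

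## 4 Conclusions

Stopping deflation at eigenvalue crossings turns a sequence of coordinates into a single eigenspace. On genus-zero surfaces this gives a global embedding that is canonical, stable and consistent under shrinking normal noise. The embedding is generally not isometric, and it may compress parts of the surface severely. Bounds on that compression, rates of convergence and empirical performance remain to be studied.

## A Proofs

### A.1 Nodal sets

Let $J$ denote rotation by a right angle. We use the following standard facts.

- **(F1)** Weak solutions of the equation of an elliptic form are continuous. A nonnegative solution on a connected open set is positive or identically zero [17, Ch. 8].
- **(F2)** Suppose $\operatorname{div}(S\nabla k)=0$ in a planar disc, with $S$ symmetric, bounded, measurable and uniformly positive. If $\nabla\tilde k=JS\nabla k$, then $k+i\tilde k$ is a holomorphic function of an orientation-preserving homeomorphism [5, Chs. 5 and 16].
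- **(F3)** Where the coefficients are smooth, a nonzero solution vanishes to a finite order $j$ at each zero, and exactly $2j$ nodal arcs meet there [11, 21].
- **(F4)** A continuous open map between oriented surfaces with discrete fibers is locally $z\mapsto z^k$ in topological coordinates. This is Stoïlow's theorem [26].
- **(F5)** If an $L^2$ vector field $Y$ satisfies $\int\langle Y,\nabla h\rangle\,d\mathrm{vol}=0$ for all $h\in C^\infty(\mathcal M)$, then $Y=J\nabla\psi$ with $\psi\in H^1$. To see this, fill the holes, extend $Y$ by zero, and use that closed one-forms on a sphere are exact.

Let $Q$ be an elliptic form with kernel $E$. On a small interior disc $U$, it is coercive on $H_0^1(U)$, so there is a solution $w$ with boundary value 1. Testing with its negative part gives $w\ge0$, and (F1) gives $w>0$. For $f\in E$ and $\eta\in C_c^\infty(U)$,
$$0=Q(f,w\eta)-Q(w,f\eta)=\int w^2\langle A\nabla(f/w),\nabla\eta\rangle\,d\mu .$$
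After shrinking $U$, (F2) gives a function $W_f$ with real part $f/w$. We normalize its imaginary part at one point, so that $W_f$ is linear in $f$.

If $f$ vanishes on an open subset of $U$, then $W_f$ is constant and $f=0$ on $U$. By connectedness, a nonzero $f\in E$ vanishes on no open set. At a zero $p$ of such an $f$, we have $W_f-W_f(p)=\zeta^k$ in a topological coordinate $\zeta$. Call $k\ge1$ the *order* of the zero. Then $2k$ nodal arcs meet at $p$, and $f$ changes sign across each.

The even extension of $f$ to the double of $\mathcal M$ solves the equation with reflected coefficients. So $f$ is continuous up to the boundary, and its zero set in the double is a finite graph.

An edge of this graph that meets $\partial\mathcal M$ is mapped to itself by the reflection. The reflection preserves the sign of $f$ and reverses the orientation of the surface, so it reverses the edge. It therefore fixes at most two points of the edge. Hence $f$ has finitely many boundary zeros. By symmetry, at least one nodal arc enters the interior from each.

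**Lemma 5 (Nodal structure).** *Let $Q$ have index one and let $0\ne f\in E$.*

1. *$f$ changes sign, and all its interior zeros have order one. Where the coefficients are smooth, $\nabla f\ne0$ at these zeros.*
2. *$f$ has at most two zeros on each boundary circle. If it has two, exactly one nodal arc ends at each, and $f$ changes sign along the circle.*

*Proof.* Since $Q(|h|)=Q(h)$, the first eigenfunction $h_0$ can be taken nonnegative. It is positive in the interior by (F1). As $f\perp h_0$, the function $f$ changes sign.

For each component $D$ of $\{f\ne0\}$, we have $f1_D\in H^1$ and $Q(f1_D)=Q(f,f1_D)=0$. Different components give $Q$-orthogonal functions. Suppose there were three components. A nonzero combination $h$ of two of these functions would be orthogonal to $h_0$ and have $Q(h)=0$. Since $Q\ge0$ on $h_0^\perp$, this gives $h\in E$. But $h$ vanishes on the third component. So there are exactly two.

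Collapse each boundary circle to a point. The zero set becomes a nonempty finite graph in a sphere, with two faces. All degrees are positive, and they are even because signs alternate across edges. Euler's formula gives
$$2=1+\#\{\text{components}\}+\sum_v\big(\tfrac12\deg v-1\big).$$
So every degree is two. Applying this at interior zeros and at collapsed circles, and using (F3), proves the lemma. ∎

### A.2 Proof of Theorem 2

*Local injectivity.* We claim that each interior point $p$ has a neighborhood in which
$$\dim\{f\in E:f(x)=f(y)=0\}\le1\quad\text{whenever }x\ne y. \tag{5}$$
Otherwise there are $x_j\ne y_j$, both tending to $p$, for which this space has dimension at least two. One more linear condition gives a unit $f_j$ in it with $W_{f_j}(x_j)=W_{f_j}(y_j)$. Since $E$ is finite-dimensional, a subsequence converges to some $f\ne0$ with $f(p)=0$, and $W_{f_j}\to W_f$ locally uniformly.

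By Lemma 5, $W_f$ winds once around $W_f(p)$ on a small circle about $p$. So $W_{f_j}$ winds once around $W_{f_j}(x_j)$ for large $j$. It takes that value twice inside the circle, contradicting the argument principle.

It follows from (5) that $\dim E\le3$. Assume equality. Then $F(x)$ and $F(y)$ are linearly independent for distinct points near $p$. Thus $F\ne0$ in the interior, and $\Phi$ is a local homeomorphism there by invariance of domain. Orient $S^2$ so that $\Phi$ preserves orientation.

*The boundary.* By Lemma 5, the values of $F$ at any three distinct points of a boundary circle $C$ are linearly independent. So $F\ne0$ on $C$, and $\Phi$ maps $C$ homeomorphically onto a Jordan curve $\gamma$. This curve contains no antipodal pair and meets each great circle at most twice. We also have:

$(*)$ If a great circle meets $\gamma$ twice, one of its two open arcs lies on each side of $\gamma$.

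Otherwise one side would miss the great circle. Its boundary $\gamma$ would then lie in a closed hemisphere bounded by that circle, contradicting the sign change in Lemma 5.

*Filling the holes.* Attach a disc to each boundary circle to obtain a sphere $\Sigma$. By the Schoenflies theorem, $\Phi|_C$ extends to a homeomorphism from the attached disc onto the closure of either side of $\gamma$. Choose the side for which the extension preserves orientation. We obtain a continuous map $\bar\Phi:\Sigma\to S^2$ that is an orientation-preserving local homeomorphism off $\partial\mathcal M$.

The set $Z=\Phi(\partial\mathcal M)$ is closed and nowhere dense. Every value outside $Z$ has exactly $\deg\bar\Phi$ preimages. By openness, any value has at most that many preimages off $\partial\mathcal M$. It has at most $b$ on $\partial\mathcal M$. So all fibers are finite.

The local degree at a point $p$ counts the nearby preimages of any value outside $Z$ close to $\bar\Phi(p)$. Some such values are attained near $p$, so the local degree is positive. Hence $\bar\Phi$ is open, and by (F4) it has the form $z\mapsto z^k$ near $p$.

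Let $p\in C$. Take the great circle through $\Phi(p)$ and another point of $\gamma$. Its preimage has $2k$ arcs at $p$. By Lemma 5 exactly one lies in $\mathcal M$, and by $(*)$ exactly one lies in the attached disc. So $k=1$. Thus $\bar\Phi$ is a local homeomorphism everywhere. It is therefore a covering of $S^2$, and hence a homeomorphism.

*Convexity.* The midpoint of the minor arc between two distinct points of $\gamma$ varies continuously and never lies on $\gamma$. So all these open minor arcs lie on one side $H$. By $(*)$, a great circle meeting $\gamma$ twice meets $\bar H$ in exactly a minor arc.

No great circle lies in $\bar H$, since it would meet one of the preceding circles in an antipodal pair. So every great circle that meets $H$ meets $\gamma$ twice. Thus $\bar H$ is strictly convex and has no antipodal pair, and it lies in an open hemisphere. Every nonzero $f\in E$ changes sign, so $\Phi(\mathcal M)$ is not contained in $\bar H$. Hence $H$ is the hole.

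*Smoothness.* Suppose the coefficients are smooth near an interior point $p$ and $d\Phi_p$ is singular. Then $F(p)$ and the range of $dF_p$ span at most two dimensions. Some nonzero $f\in E$ vanishes at $p$ together with its gradient, contradicting Lemma 5. ∎

### A.3 Proof of Theorem 1

The form $Q_0$ is smooth and has index one. By Lemma 5, the interior zero set of $\phi_1$ is a nonempty smooth curve contained in
$$\mathcal M'=\{x\in\mathcal M\setminus\partial\mathcal M:\nabla\phi_1(x)\ne0\}.$$
The Hessian of $\phi_1$ vanishes almost everywhere on its critical set. By the eigenvalue equation, so does $\phi_1$. Hence $\mathcal M'$ has full measure.

**Lemma 6 (First crossing).** *For large $\lambda$, the index of $Q_\lambda$ is at least two.*

*Proof.* Otherwise, by monotonicity, the index is one for all $\lambda$. Constants are eigenfunctions with eigenvalue $-\nu$, so $Q_\lambda\ge0$ on functions of mean zero. Letting $\lambda\to\infty$ gives
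$$P(f):=\int(Vf)^2d\mu-\nu\operatorname{Var}(f)\ge0\qquad\text{for all }f\in H^1. \tag{6}$$
We use (6) to construct a function that is constant along gradient lines, and then use that function to contradict (6).

Let $u=\nabla\phi_1/|\nabla\phi_1|$. Choose $\xi\in C_c^\infty(\mathcal M')$ that is nonconstant on some nodal arc of $\phi_1$, and set
$$Y=1_{\{\phi_1<0\}}(V\xi)\,Ju .$$
The field $Ju$ is tangent to the nodal curve, so integration by parts produces no boundary term. With (6), this gives
$$\Big|\int\langle Y,\nabla f\rangle\,d\mathrm{vol}\Big|\le C\operatorname{Var}(f)^{1/2}\le C'\|Vf\| .$$
By the Riesz representation theorem, there is $a\in L^2$ with $\int\langle Y-au,\nabla f\rangle\,d\mathrm{vol}=0$ for all $f\in H^1$. By (F5), $Y-au=J\nabla\psi$ for some $\psi\in H^1$. Taking the inner product with $Ju$ gives
$$V\psi=0\ \text{ on }\{\phi_1>0\},\qquad V(\psi-\xi)=0\ \text{ on }\{\phi_1<0\}.$$
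The functions $\psi$ and $\psi-\xi$ cannot both be constant on these respective sets. If they were, comparing traces would make $\xi$ constant on the chosen arc. After replacing $(\phi_1,\psi)$ by $(-\phi_1,\psi-\xi)$ if necessary, $\psi$ is nonconstant on $\{\phi_1>0\}$ and $V\psi=0$ there.

Put $\eta=\arctan\psi-c$, choosing $c$ so that $f=\phi_1^+\eta$ has mean zero. Then $Vf=\eta|\nabla\phi_1^+|$, and
$$P(f)=\int\eta^2\big(|\nabla\phi_1^+|^2-\nu(\phi_1^+)^2\big)d\mu=Q_0(\phi_1,\phi_1^+\eta^2)=0 .$$
On the other hand,
$$P(f,\eta)=-\nu\int\phi_1^+\eta^2\,d\mu\ne0 .$$
This contradicts the Cauchy–Schwarz inequality for the nonnegative form $P$. ∎

Now suppose $Q_\lambda$ has index one and $\phi_1,\phi_2$ are orthonormal in its kernel. The set $\mathcal M''=\mathcal M'\cap\{r>0\}$ is open and has full measure. For $x\in\mathcal M''$, the vector $\omega(x)$ is the gradient at $x$ of the nonzero kernel element $\phi_1(x)\phi_2-\phi_2(x)\phi_1$, which vanishes at $x$. By Lemma 5, $\omega(x)\ne0$. Hence $Q_{\lambda,\tau}$ has smooth coefficients on $\mathcal M''$.

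**Lemma 7 (Second crossing).** *In this situation, the index of $Q_{\lambda,\tau}$ is at least two for large $\tau$.*

*Proof.* For smooth $h$,
$$\int\langle\omega,\nabla h\rangle_\lambda\,d\mu=Q_\lambda(\phi_2,\phi_1h)-Q_\lambda(\phi_1,\phi_2h)=0 .$$
Write $\langle\cdot,\cdot\rangle_\lambda=\langle A\,\cdot,\cdot\rangle$. By (F5), $\rho A\omega=J\nabla\psi$ for a nonconstant $\psi\in H^1$. In particular, $\langle\omega,\nabla\psi\rangle_\lambda=0$.

Consider the two-dimensional space of functions $f=r\eta$ with $\eta=c_0+c_1\arctan\psi$. Since $\Pi\nabla\eta=\nabla\eta$, we have $R(f)=r^2|\nabla\eta|_\lambda^2$. Therefore
$$Q_\lambda(f)-\int R(f)\,d\mu=\int\eta^2|\nabla r|_\lambda^2+\langle r\nabla r,\nabla\eta^2\rangle_\lambda-\nu r^2\eta^2\,d\mu .$$
Subtract $\sum_{i=1}^2Q_\lambda(\phi_i,\phi_i\eta^2)=0$, and use
$$|\nabla\phi_1|_\lambda^2+|\nabla\phi_2|_\lambda^2=|\nabla r|_\lambda^2+|\omega|_\lambda^2/r^2 .$$
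The weight in (4) increases to 1 almost everywhere, so
$$\lim_{\tau\to\infty}Q_{\lambda,\tau}(f)=-\int\eta^2\,\frac{|\omega|_\lambda^2}{r^2}\,d\mu .$$
The limit is negative definite on our two-dimensional space. The same then holds for large $\tau$. ∎

The eigenvalues are continuous and nonincreasing along both families, and $e_1<0$ throughout. By Lemma 6 and $\phi_1\in\ker Q_\lambda$, we have $e_3(Q_\lambda)\le0$ for large $\lambda$. So Step 2 stops. At $\lambda=0$, and whenever $e_3>0$, we have $e_2=0$. By continuity, $e_2=e_3=0$ at the stopping value.

The same argument with Lemma 7 shows that Step 3 stops with $e_2=e_3=e_4=0$. Theorem 2 now gives parts 1–3 of Theorem 1.

We prove a stronger form of part 4, which is needed for stability. A *run* is an execution of the algorithm in which $\lambda$ may be any value with $e_2=e_3=0$, and $\tau$ any value with $e_2=e_3=e_4=0$.

**Lemma 8 (Uniqueness).** *All runs have the same final form.*

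*Proof.* We use one observation repeatedly. If $Q'\le Q$ both have index one and $f\in\ker Q$, then $Q'(f)=0$. Otherwise $Q'$ would be negative definite on the span of $f$ and the first eigenfunction of $Q$.

*The choice of $\tau$.* Suppose $\tau<\tau'$ are both allowed. By the observation, $R(\phi_3)=0$, where $\phi_3$ is the third coordinate at $\tau$. By (3), at a point of $\mathcal M''$ some $\phi_3-a_1\phi_1-a_2\phi_2$ vanishes together with its gradient. This contradicts Lemma 5.

*The choice of $\phi_2$.* If $\dim\ker Q_\lambda=3$, then $\tau=0$ and the final form is $Q_\lambda$. If the dimension is two, (4) is unchanged by an orthogonal change of basis in the kernel. In both cases $Q_\lambda$ determines the final form.

*The choice of $\lambda$.* Suppose more than one value is allowed, and let $\lambda_0$ be the least. By the observation, every element of $\ker Q_{\lambda_0}$ has gradient parallel to $\nabla\phi_1$. The last statement of Theorem 2 then shows that this kernel is two-dimensional. It lies in $\ker Q_\lambda$ for every $\lambda$. For an orthonormal basis of it, $\omega$ is parallel to $\nabla\phi_1$ and $\beta=0$. Hence
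$$Q_{\lambda,\tau}=Q_{\lambda'},\qquad 1+\lambda'=(1+\lambda)(1+\tau).$$
So every run ends at a member of the family (2) with index one and a three-dimensional kernel. There is only one such member. If there were two, the observation would make all gradients in a three-dimensional kernel parallel, contradicting Theorem 2.

*The choice of $\phi_1$.* If $\nu$ is simple, only the sign is free, and the forms do not depend on it. Otherwise $\lambda=0$ is allowed for every $\phi_1$, and $Q_0$ does not depend on $\phi_1$. ∎

### A.4 A stability lemma

Both parts of Theorem 3 fit the following setting. We have probability measures $\mu_n$ on $\mathcal M$ with $d\mu_n/d\mu\to1$ uniformly, and spaces $\mathcal D_n\subset L^2$ containing the constants. Each has a linear gradient $\nabla_n$ that kills constants and takes values in pointwise inner product spaces. Write
$$\Gamma_n(f,f')=\langle\nabla_nf,\nabla_nf'\rangle,\qquad\mathcal E_n(f)=\int\Gamma_n(f,f)\,d\mu_n .$$
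Assume that $\mathcal E_n$ is closed with discrete spectrum. We also have linear maps $h\mapsto h_n$ from $C^\infty(\mathcal M)$ to $\mathcal D_n$, and two hypotheses.

- **(H1)** For smooth $h,h'$, the sequences $h_n$ and $\Gamma_n(h_n,h'_n)$ are uniformly bounded. They converge in measure to $h$ and $\langle\nabla h,\nabla h'\rangle$.
- **(H2)** If $\|f_n\|^2+\mathcal E_n(f_n)$ is bounded, a subsequence converges in $L^2$ to some $f\in H^1$. Along it, $\Gamma_n(f_n,h_n)\to\langle\nabla f,\nabla h\rangle$ weakly in $L^2$ for every smooth $h$.

**Lemma 9.** *Under (H1) and (H2), for large $n$ the algorithm stops with a three-dimensional kernel, and $\min_{O\in O(3)}\|F_n-OF\|\to0$.*

*Proof.* Write $f_n\rightharpoonup f$ for the convergence in (H2). Call it *strong* if also $\mathcal E_n(f_n)\to\mathcal E(f)$.

If $\phi^n\to\phi$ strongly, then $\mathcal E_n(\phi^n-h_n)\to\mathcal E(\phi-h)$ for smooth $h$. Approximating $\phi$ by such $h$ and using Cauchy–Schwarz gives two consequences. First, $\Gamma_n$ of two strongly convergent sequences converges in $L^1$ to the inner product of the limiting gradients. Second,
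$$\int a_n\Gamma_n(f_n,\phi^n)\,d\mu_n\to\int a\langle\nabla f,\nabla\phi\rangle\,d\mu \tag{7}$$
whenever $f_n\rightharpoonup f$ and $a_n\to a$ boundedly in measure.

*Convergence of forms.* Let $Q^n$ be $\mathcal E_n$, a shift of it, or one of the forms (2) and (4). Suppose its scalar parameters converge and the coordinates defining it converge strongly. Suppose also that the limiting $\nabla\phi_1$, $r$ and $\omega$, when they occur, are nonzero almost everywhere. Let $Q$ be the form defined by the limits.

Take $f_n\rightharpoonup f$ and a smooth $h$. The integrand of $Q^n(f_n,h_n)$ is a linear combination of $f_n$, $\Gamma_n(f_n,h_n)$ and the $\Gamma_n(f_n,\phi_i^n)$. The coefficients are functions of $h_n$, the $\phi_i^n$ and their gradient inner products. These functions are continuous at almost every limiting value, so the coefficients converge in measure.

The whole integrand is bounded by $C(|f_n|+|\nabla_nf_n|)$. A set of measure $\delta$ thus contributes $O(\sqrt\delta)$. Egorov's theorem along subsequences and (7) give
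$$Q^n(f_n,h_n)\to Q(f,h). \tag{8}$$
The uniform coefficient bounds give $Q^n\ge c\,\mathcal E_n-C\|\cdot\|^2$ for some $c>0$. Therefore
$$Q^n(f_n)\ge2Q^n(f_n,h_n)-Q^n(h_n)+c\,\mathcal E_n(f_n-h_n)-C\|f_n-h_n\|^2 .$$
Let $n\to\infty$, and then let $h\to f$ in $H^1$. We obtain $\liminf Q^n(f_n)\ge Q(f)$. We also see that $Q^n(f_n)\to Q(f)$ forces strong convergence.

The min–max principle now gives $e_k(Q^n)\to e_k(Q)$ for each $k$. Smooth test spaces give the upper bound. For the lower bound, apply (H2) and the last inequality to the span of the first $k$ eigenfunctions. Finally, unit elements of $\ker Q^n$ have bounded energy. By (8), their subsequential limits lie in $\ker Q$, so the convergence is strong.

*Convergence of the algorithm.* Start with any subsequence, and pass to further subsequences as needed. We have $\nu_n\to\nu$, and $\phi_1^n$ converges strongly to a unit eigenfunction $\phi_1$.

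By Lemma 6, there is $\bar\lambda$ with $e_2(Q^n_{\bar\lambda})<0$ for large $n$. As in A.3, Step 2 then stops at some $\lambda_n\le\bar\lambda$ with $e_2=e_3=0$. So we may assume that $\lambda_n\to\lambda$ and that $\phi_2^n\to\phi_2$ strongly, with $e_2(Q_\lambda)=e_3(Q_\lambda)=0$.

Lemma 7 gives the same conclusions for $\tau_n$ and $\phi_3^n$. The limits form a run. By Lemma 8, $(\phi_1,\phi_2,\phi_3)=OF$ for some $O\in O(3)$. Also $e_5(Q^n)\to e_5(Q)>0$ for the final forms. Since the initial subsequence was arbitrary, the lemma follows. ∎

For part 1 of Theorem 3, take $\mathcal D_n=H^1$ with the gradient of $g_n$. Then (H1) is immediate, and (H2) follows from Rellich's theorem.

### A.5 Noisy samples

We verify (H1) and (H2) for part 2 of Theorem 3. We drop the subscripts on $\sigma$ and $\epsilon$, and put $\kappa=\epsilon^d\sigma^{2-d}$.

*Sampling estimates.* For small $\sigma$, the law $P$ of $y_i$ is supported on a tube $T$ with projection $\pi:T\to\mathcal M$. Its density is
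$$p(z)=c_d\,\sigma^{2-d}\rho(\pi z)(1+O(\sigma)).$$
For each fixed $s>0$, we have $P(B(z,s\epsilon))\asymp\kappa$ uniformly in $z\in T$. The layer $\Lambda$ of points within $2\epsilon$ of $\partial T$ has probability $O(\epsilon/\sigma)$.

Let $P_n$ be the empirical law. Choose $\delta\to0$ with $n\kappa\delta^{d+2}/\log n\to\infty$, and partition $\mathbb R^d$ into cubes of side $\delta\epsilon$. At most $C/(\kappa\delta^d)\le n$ cubes meet $T$, and each has probability $O(\kappa\delta^d)$. By Bernstein's inequality, with probability tending to one every cube $K$ satisfies $|P_n(K)-P(K)|\le\kappa\delta^{d+1}$. It suffices to treat an arbitrary sequence of samples with this property.

Summing over cubes shows that $P_n(\Lambda)\to0$ and that $\pi_*P_n\to\mu$ weakly. It also gives
$$\Big|\int_Bq\,d(P_n-P)\Big|\le C\delta\kappa \tag{9}$$
for every ball $B$ of radius at most $2\epsilon$ and every $q$ on $B$ with $|q|\le1$ and $\operatorname{Lip}q\le1/\epsilon$.

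Since $\mu$ has no atoms, we can partition $\mathcal M$ into sets $S_i$ of measure $1/n$ with $\sum_i\int_{S_i}\operatorname{dist}(x,x_i)\,d\mu\to0$. We regard vectors in $\mathbb R^n$ as step functions on this partition. Take $\mu_n=\mu$ and $h_n=(h(x_i))_i$.

*Verification of (H1).* The function $h\circ\pi$ extends smoothly to a fixed neighborhood of $\mathcal M$. On $T$ its gradient is $\nabla h\circ\pi+O(\sigma)$. This gives the uniform bounds. If $B(y_i,\epsilon)\subset T$, then by (9) the vectors $(y_j-y_i)/\epsilon$, $j\in N_i$, have mean $o(1)$ and covariance $I/(d+2)+o(1)$. Taylor expansion gives (H1).

*Compactness in (H2).* Let $f=f_n$ have bounded norm and energy, and put $a_i=|\hat\nabla f(i)|$. Choose a smooth $k\ge0$ supported in the open ball of radius $1/2$ and equal to 1 on the ball of radius $1/4$. On $T$, define
$$v(z)=\frac{\sum_jk((z-y_j)/\epsilon)f_j}{\sum_jk((z-y_j)/\epsilon)} .$$
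The denominator is of order $n\kappa$. If $|z-y_i|\le\epsilon/2$, all contributing indices lie in $N_i$. Cauchy–Schwarz then gives
$$|v(z)-\bar f_i|\le C\epsilon a_i,\qquad|\nabla v(z)|\le Ca_i . \tag{10}$$
Let $L_i$ be the supremum of $|\nabla v|$ on $B(y_i,\epsilon)\cap T$. Averaging (10) over the order $n\kappa$ indices near each point shows that
$$\int|\nabla v|^2dP+\frac1n\sum_iL_i^2+\frac1{n\epsilon^2}\sum_i(f_i-v(y_i))^2\le C\,\mathcal E_n(f). \tag{11}$$
The same averaging compares $\|f-h_n\|$ with $\|v-h\circ\pi\|_{L^2(P)}$ for smooth $h$. Each is at most $C$ times the other plus $o(1)$, with $C$ independent of $h$.

Let $\bar v(x)$ be the mean of $v$ over the normal ball at $x$. The Poincaré inequality on these balls gives $\|v-\bar v\circ\pi\|_{L^2(P)}=O(\sigma)$. Differentiating in a local orthonormal normal frame shows that $\nabla\bar v$ is the mean of the tangential part of $\nabla v$, up to $O(\sigma)$ in $L^2$.

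So $\bar v$ is bounded in $H^1$. A subsequence converges to some $f_\infty$, weakly in $H^1$ and strongly in $L^2$. The comparison above gives $\limsup\|f-h_n\|\le C\|f_\infty-h\|$ for all smooth $h$. Hence $f\to f_\infty$ in $L^2$.

*Weak convergence in (H2).* The functions $\Gamma_n(f,h_n)$ are bounded in $L^2$, so it suffices to test against a smooth $\eta$. Write $f_j=v(y_j)+\epsilon s_j$. By (11), $\|s\|$ is bounded, and hence so is $\mathcal E_n(\epsilon s)$.

The contribution of $\epsilon s$ is $\frac1n\sum_js_jc_j$, where
$$c_j=\frac{d+2}{\epsilon}\sum_{i\in N_j}\frac{\eta(x_i)\,(h(x_j)-\bar h_i)}{|N_i|} .$$
These coefficients are uniformly bounded. If $y_j\notin\Lambda$, then $\bar h_i=h(x_i)+o(\epsilon)$ and $|N_i|=(1+o(1))|N_j|$ for all $i\in N_j$. Thus
$$c_j=(d+2)\,\eta(x_j)\,\frac{h(x_j)-\bar h_j}{\epsilon}+o(1)=o(1).$$
So this contribution tends to zero.

For the contribution of $v$, the indices with $B(y_i,\epsilon)\not\subset T$ are negligible by Cauchy–Schwarz. For the others, (9) and integration by parts give
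$$\Gamma_n(v,h_n)(i)=\int K_\epsilon(z-y_i)\,\langle\nabla v(z),\nabla h(x_i)\rangle\,dz+o(1)L_i ,$$
where $K_\epsilon$ is the probability density
$$K_\epsilon(z)=\frac{d+2}{2|B(0,\epsilon)|}\Big(1-\frac{|z|^2}{\epsilon^2}\Big)_+ .$$
Multiply by $\eta(x_i)/n$ and sum over these indices. By (11), the result is $\int\langle\nabla v,G\rangle\,dP+o(1)$, with
$$G(z)=\frac1{n\,p(z)}\sum_iK_\epsilon(z-y_i)\,\eta(x_i)\nabla h(x_i).$$
By (9), $G$ is bounded and equals $(\eta\nabla h)\circ\pi+o(1)$ outside $\Lambda$. The sum is therefore $\int\eta\langle\nabla\bar v,\nabla h\rangle\,d\mu+o(1)$, which has the required limit. This proves (H2).

Lemma 9 and the continuity of $F$ now give $\min_O\frac1n\sum_i|\hat F(i)-OF(x_i)|^2\to0$. Since $|F|$ is bounded away from zero, the same holds after normalization. ∎

### A.6 Proof of Proposition 4

For part 1, consider constant metrics on $\mathbb R^2/\mathbb Z^2$. Translations are isometries, so the complexification of $E(g)$ is spanned by the characters in a finite set $S(g)\subset\mathbb Z^2$. Continuity makes $S(g)$ independent of the constant metric $g$. Pulling back by linear diffeomorphisms then shows that this set is invariant under $SL_2(\mathbb Z)$. Every nonzero orbit is infinite, so $S(g)\subset\{0\}$. Every flat metric is the pullback of a constant one.

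For part 2, we use a theorem of Giffen and Gordon [16, 19]. For every $m\ge4$, some finite cyclic group acts smoothly on $S^m$ with a topologically knotted $(m-2)$-sphere as its fixed set. Choose an invariant metric $g$. The group acts orthogonally on $E(g)$, so a homeomorphism $F/|F|$ would conjugate the action to a linear one. The fixed set of a linear action is a great sphere, which is unknotted. This is a contradiction. ∎
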